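\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\lt}{\rightsquigarrow}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\aut}{\operatorname{aut}}
\newcommand{\rb}{\bar r}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{Linked splitting pairs and the arithmetic of the number of clusters in random 2-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let each pair of alleles on $n$ diallelic loci be incompatible independently with probability $c/(2n)$, so that the viable genotypes are the solutions of a random 2-SAT formula. Pitman showed that for fixed $c<1$ the number $N_n$ of clusters of viable genotypes is a power of two with high probability. We determine how unlikely the other values are. For fixed $0<c<1$ and fixed $k\geq1$, the probability that $N_n=k$ has exact order $n^{-r(k)}$, where the integer $r(k)$ does not depend on $c$. For odd $k$ we have $r(k)\geq\log_3k$, with equality at the powers of three. A construction and a matching lower bound give
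$$r(k)=\log_2k+(1+o(1))\frac{\log_2k}{\log_2\log_2k}$$
for almost all $k$, and the upper bound holds for all $k$. When $c=1+O(n^{-1/3})$, the odd part of $N_n$ is tight and takes each odd value with probability bounded away from zero.
\end{abstract}

\section{Introduction}

Consider $n$ loci, with alleles $0_i$ and $1_i$ at locus $i$, and write $\bar x$ for the other allele at the locus of $x$. A {\em genotype} is a set containing one allele from each locus. An {\em incompatibility} is an unordered pair of alleles at different loci, and a {\em formula} $F$ is a set of incompatibilities. The genotypes that contain no member of $F$ are {\em viable}. Reading $\{x,y\}$ as the clause $\bar x\vee\bar y$ identifies them with the solutions of a 2-SAT instance. Join two viable genotypes when they differ at a single locus. The components of the resulting graph are the {\em clusters}, and $N(F)$ is their number.

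In the random model each incompatibility belongs to $F$ independently with probability $p=c/(2n)$, and $N_n=N(F)$. This is one of the fitness landscapes of Gravner, Pitman and Gavrilets \cite{GPG}. Pitman \cite{Pit,Pit2} proved that for fixed $c<1$ the variable $N_n$ converges in distribution to $2^\Psi$, where $\Psi$ is Poisson with mean
$$\lambda=-\tfrac12\big(\ln(1-c)+c\big).$$
Each factor of two comes from a {\em splitting pair}, a group of loci that can only change together.

We ask how far the restriction to powers of two can be pushed. Corollary 3 of the preprint \cite{Pit} asserts it for every satisfiable formula. This is too strong, since splitting pairs may constrain one another. The formula
\begin{equation}\label{three}
\{0_1,1_2\},\quad\{1_1,0_2\},\quad\{0_3,1_4\},\quad\{1_3,0_4\},\quad\{1_1,1_3\}
\end{equation}
has two splitting pairs, but its viable genotypes are $0000$, $1100$ and $0011$, so it has three clusters. Such links are rare and the limit theorem is unaffected. They do make every number of clusters possible, at a cost that depends on the arithmetic of the number.

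Call a formula $K$ a {\em core} if every locus that occurs in $K$ occurs with both of its alleles. If $v(K)$ loci occur, the {\em excess} of $K$ is $\ex K=|K|-v(K)$. Define
$$r(k)=\min\{\ex K: K\text{ is a core and }N(K)=k\}.$$
We will see that $r(k)$ is finite and that $r(2k)\leq r(k)$. For odd $m$ put $\rb(m)=\min_{j\geq0}r(2^jm)$, so that
$$\rb(m)\leq r(2^jm)\leq r(m)\qquad(j\geq0).$$
Let $M_n$ be the largest odd divisor of $N_n$, with $M_n=0$ when $N_n=0$.

\begin{thm}\label{thm:prob}
\begin{itemize}
\item[(i)] For fixed $0<c<1$ and $k\geq1$ there is a constant $a_k(c)>0$ such that $P(N_n=k)\sim a_k(c)\,n^{-r(k)}$.
\item[(ii)] Let $\delta=1/(n(1-c)^3)$. For each odd $m$ there is a polynomial $A_m$, positive on $(0,1]$, such that uniformly in $0<c<1$,
$$P(M_n=m)=A_m(c)\,\delta^{\rb(m)}+O_m\big(\delta^{\rb(m)+1}\big).$$
Moreover $P(M_n>1)=\frac14c^5\delta+O(\delta^2)$.
\end{itemize}
\end{thm}

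The main result describes the exponent. Let $\psi(k)=\sum\log_2(q-1)$, where $q$ runs over the prime factors of $k$ with multiplicity.

\begin{thm}\label{thm:arith}
\begin{itemize}
\item[(i)] For odd $m$ we have $\rb(m)\geq\psi(m)\geq\log_3m$. The equality $\rb(m)=\psi(m)$ holds if and only if every prime factor of $m$ is a Fermat prime, and then $r(m)=\psi(m)$ as well.
\item[(ii)] As $k\to\infty$ through all integers,
$$r(k)\leq\log_2k+(1+o(1))\frac{\log_2k}{\log_2\log_2k}.$$
\item[(iii)] For each $\eta>0$ and all odd $m$ outside a set of density zero,
$$\rb(m)\geq\log_2m+(1-\eta)\frac{\log_2m}{\log_2\log_2m}.$$
Hence (ii) is an equality along a set of integers $k$ of density one.
\end{itemize}
\end{thm}

Thus, for fixed $c<1$, the largest odd number of clusters with probability of order at least $n^{-j}$ is exactly $3^j$. The smallest positive number that is less likely than this is $2^{\,j-(1+o(1))j/\log_2j}$. In these statements $n$ tends to infinity before $j$ does.

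The last result shows where powers of two cease to be the rule.

\begin{thm}\label{thm:window}
If $c=1+O(n^{-1/3})$, then $M_n$ is tight and $\liminf_nP(M_n=m)>0$ for every odd $m$. Consequently, for $0<c\leq1+O(n^{-1/3})$,
$$P(N_n\text{ is a power of two}\mid N_n>0)\to1\quad\text{if and only if}\quad n(1-c)^3\to\infty.$$
\end{thm}

The range $c=1+O(n^{-1/3})$ is the scaling window of Bollob\'as, Borgs, Chayes, Kim and Wilson \cite{BBCKW}. Kim \cite{Kim} analyzed the core of a random formula, and Dovgal \cite{Dov} expanded the subcritical probability of satisfiability by the excess of contradictory components. Exact enumeration is treated in \cite{DPR}, and the satisfiability probability and geometry inside the window in \cite{Win}. Our probabilistic arguments follow the kernel method of \cite{JKLP,Dov}. We prove the estimates on cores that we need, but claim novelty only for their consequences for clusters.

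The formula in Theorem \ref{thm:arith} is also the typical length of a shortest addition chain for $k$, by theorems of Brauer \cite{Bra} and Erd\H{o}s \cite{Erd}. Our proof shares their outline, with blocks of digits for the upper bound and counting for the lower bound. It also uses Lupanov's table of subsets \cite{Lup}. Problems of realizing a prescribed count economically, with other measures of cost, have been studied for finite topologies \cite{RT} and for formulas of unbounded clause width \cite{CGM}.

\section{The digraph and its core}

The digraph $D_F$ of Aspvall, Plass and Tarjan \cite{APT} has the alleles as vertices, and arcs $x\to\bar y$ and $y\to\bar x$ for each $\{x,y\}\in F$. A genotype is viable exactly when no arc leaves it. We write $x\lt y$ if there is a directed path, possibly of length zero, from $x$ to $y$. As in \cite{Pit}, a {\em splitting pair} consists of two complementary strong components $C,\overline C$, each with more than one allele and with no path from either to the other.

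We also use the multigraph $G_F$ on the loci that occur in $F$, with one edge for each incompatibility. Its cyclomatic number (edges minus vertices plus components) is $\beta(F)$. Loci that do not occur have no effect on $N(F)$, and $N$ is multiplicative over the components of $G_F$.

The first part of the next lemma is standard, and the second is Lemma 2 of \cite{Pit}.

\begin{lem}\label{lem:basic}
Suppose that $F$ has a viable genotype.
\begin{itemize}
\item[(i)] A set $\sigma$ of alleles extends to a viable genotype if and only if there are no $x,y\in\sigma$, possibly equal, with $x\lt\bar y$.
\item[(ii)] Two viable genotypes lie in the same cluster if and only if they agree at every locus that lies on a directed cycle.
\end{itemize}
\end{lem}

\begin{proof}
The condition in (i) is clearly necessary. If it holds, the set $A$ of alleles reachable from $\sigma$ contains no complementary pair, because $x\lt z$ and $y\lt\bar z$ give $x\lt\bar y$. Overwrite any viable genotype with $A$. An incompatibility $\{x,y\}$ in the result would have a member in $A$, say $x$. Then $\bar y\in A$, which is impossible.

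A viable genotype contains all or none of the alleles of a directed cycle, so no single mutation changes a locus on one. Conversely, suppose that $u\neq u'$ are viable and agree at all such loci. Then $u'\setminus u$ induces an acyclic digraph, which has a sink $x$. Every out-neighbor of $x$ lies in $u'$ and therefore in $u$. So replacing $\bar x$ by $x$ in $u$ gives a viable genotype closer to $u'$.
\end{proof}

\begin{lem}\label{lem:moves}
Neither of the following operations changes $N(F)$.
\begin{itemize}
\item[(i)] If an allele $z$ does not occur, delete the incompatibilities containing $\bar z$.
\item[(ii)] Replace some incompatibilities $\{x,y\}$, $y\in Y$, by $\{x,\bar z\}$ and $\{z,y\}$, $y\in Y$, where $z$ is an allele at a new locus.
\end{itemize}
\end{lem}

\begin{proof}
In both cases, forgetting the locus of $z$ maps the viable genotypes of the larger formula onto those of the smaller, with connected fibers. It suffices to lift each mutation between viable genotypes $u,u'$ of the smaller formula. In (i), add $z$ to both. In (ii), add $\bar z$ if neither contains $x$, and add $z$ if neither meets $Y$. Otherwise, say, $x\in u$ and $y\in u'\cap Y$. Viability gives $y\notin u$ and $x\notin u'$, so $u$ and $u'$ differ at two loci, a contradiction.
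\end{proof}

A union of cores is a core, so $F$ contains a largest core $K(F)$. It is reached by repeating operation (i), and therefore $N(F)=N(K(F))$. For a core,
\begin{equation}\label{deg}
\ex K=\tfrac12\sum_i(\deg i-2),
\end{equation}
and all the terms are nonnegative. A connected core of excess zero is a complementary pair of directed cycles on at least two loci. We call it a {\em cycle}. It has two clusters, which shows that $r(2k)\leq r(k)$. A core with no cycle components is {\em complex}; this includes the empty core. Let $B(F)$ be $K(F)$ with its cycle components removed.

Suppressing the loci of degree two in a complex core gives its {\em kernel}. Abstractly, a kernel is a multigraph of minimum degree at least three, loops allowed, in which the half-edges at each vertex are divided into two nonempty classes, one for each allele. We consider kernels up to isomorphism. Let $\aut\kappa$ be the number of permutations of the half-edges of $\kappa$ that preserve the partitions into edges, vertices and classes. The kernel of $F$ means the kernel of $B(F)$. By (\ref{deg}), a kernel of excess $r$ has at most $2r$ vertices and $3r$ edges, with equality exactly when it is cubic. The empty kernel counts as cubic.

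Operation (ii) with $|Y|=1$ subdivides an edge. Hence all complex cores with kernel $\kappa$ have the same number $N(\kappa)$ of clusters. With $|Y|=2$, applied at a locus of degree at least four, it lowers that degree by one and creates a locus of degree three. Hence
\begin{equation}\label{cubic}
\text{every kernel has the same excess and the same $N$ as some cubic kernel.}
\end{equation}

\begin{lem}\label{lem:grow}
If $K'\subsetneq K$ are cores, there is a core $K''$ with $K'\subsetneq K''\subseteq K$ and $\ex K''\leq\ex K'+1$.
\end{lem}

\begin{proof}
Let $\pi(H)$ count the loci that occur in $H$ with only one allele. Adding one member of $K\setminus K'$ to $K'$ gives a formula $H$ with $|H|-v(H)+\pi(H)=\ex K'+1$. While $\pi(H)>0$, add a member of $K$ that supplies a missing allele. If its other locus is new, then $|H|-v(H)$ and $\pi(H)$ are unchanged. Otherwise the first rises by one and the second falls by at least one. The process ends at the required core.
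\end{proof}

\section{The number of clusters}

\subsection{A construction}

An {\em assignment} on a set $T$ of loci is a choice of one allele at each of them. It is {\em extendable} if some viable genotype contains it.

\begin{lem}\label{lem:twin}
Suppose that $D_H$ is acyclic and that a nonempty set $T$ of loci has exactly $k$ extendable assignments. Then $r(k)\leq|T|+\beta(H)-1$.
\end{lem}

\begin{proof}
For each $i\in T$ add a new locus $i'$ and the incompatibilities $\{0_i,1_{i'}\}$ and $\{1_i,0_{i'}\}$. The loci on directed cycles are now those of $T$ and their copies, so there are $k$ clusters by Lemma \ref{lem:basic}. The cyclomatic number is $|T|+\beta(H)$. The core is nonempty, so its excess is smaller than this.
\end{proof}

We specify formulas by arcs, with $x\to y$ standing for $\{x,\bar y\}$. The path $1_1\to\dots\to1_{k-1}$ has $k$ viable genotypes, so $r(k)\leq k-2$ for $k\geq2$. The empty core gives $r(1)=0$. The star $1_1\to1_i$, $2\leq i\leq j+1$, has $2^j+1$ viable genotypes. Together with disjoint unions this gives
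\begin{equation}\label{star}
r(2^j+1)\leq j,\qquad r(kk')\leq r(k)+r(k').
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:arith}(ii)]
Let $2^{L-1}\leq k<2^L$ with $L$ large, and put
$$w=\lfloor\log_2L-4\log_2\log_2L\rfloor,\qquad W=w^2,\qquad t=L-W-2.$$
We first write
\begin{equation}\label{rep}
k=2^t(2^{W+1}-1)+\sum_{i=1}^R2^{e_i}(2^W+d_i),
\end{equation}
with integers $0\leq e_i\leq t$ and $0\leq d_i<2^W$, and with $R\leq L/W+2W+3$.

The number $k'=k-2^t(2^{W+1}-1)$ satisfies $2^t\leq k'<3\cdot2^{t+W}$. Let $h=\lfloor(t-2)/W\rfloor$, and choose $d_1,\dots,d_h$ so that
$$\Delta=\sum_{i=1}^h2^{W(i-1)}(2^W+d_i)\equiv k'\pmod{2^{Wh}}.$$
Then $\Delta<2^{Wh+2}\leq k'$. The difference $k'-\Delta$ is a sum of at most two copies of $2^{t+W}$ and of distinct powers $2^j$ with $Wh\leq j<t+W$. These are at most $2W+3$ terms, each of the form $2^e(2^W+0)$ with $0\leq e\leq t$. This proves (\ref{rep}).

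Now take four lists of alleles, all at different loci:
$$a_1,\dots,a_R;\qquad b_0,\dots,b_{W-1};\qquad f_1,\dots,f_t;\qquad g_1,\dots,g_W.$$
Let $T$ be the set of their loci. Consider the assignments on $T$ that contain none of the following pairs:
\begin{itemize}
\item two of the $a_i$, or two of the $b_i$;
\item $a_i$ and $f_j$ with $j>e_i$, or $b_i$ and $g_j$ with $j>i$;
\item $a_i$ and $b_j$, where the binary digit of $2^j$ in $d_i$ is zero.
\end{itemize}
Those with no $a_i$ number $2^t(2^W+\sum_{j<W}2^j)$, and those with $a_i$ number $2^{e_i}(2^W+d_i)$. By (\ref{rep}) there are $k$ in all.

It remains to forbid these pairs by a formula $H$ of small cyclomatic number, using auxiliary loci outside $T$. For each of the four lists $(y_j)$ introduce auxiliary alleles $y_j^*$ and the arcs
$$y_j^*\to y_{j+1}^*,\qquad y_j^*\to\bar y_j.$$
Here and below, arcs with an index out of range are omitted. These arcs form a forest in $G_H$. The first two kinds of pairs are forbidden by
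$$a_i\to a_{i+1}^*,\qquad b_i\to b_{i+1}^*,\qquad a_i\to f^*_{e_i+1},\qquad b_i\to g^*_{i+1}.$$
For the third kind, divide $\{0,\dots,W-1\}$ into $w$ blocks of size $w$. For every nonempty subset $J$ of a block, introduce an auxiliary allele $z_J$ and arcs $z_J\to\bar b_j$ for $j\in J$. For each $i$ and each block, add $a_i\to z_J$, where $J$ is the set of zero digits of $d_i$ in that block, if there are any.

In $D_H$ the listed alleles are sources and their complements are sinks. The arcs between auxiliary loci form disjoint paths. So $D_H$ is acyclic. An assignment on $T$ that contains a forbidden pair is not extendable. Any other assignment extends: include an allele $y_j^*$ or $z_J$ exactly when it can be reached from the assignment along the arcs written above. Thus $T$ has $k$ extendable assignments.

Counting the edges outside the forest gives $\beta(H)\leq R(w+2)+2W+W2^w$, while $|T|=t+2W+R$. Since $W2^w\leq L/(\log_2L)^2$, Lemma \ref{lem:twin} yields
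$$r(k)\leq L+\frac Lw+O\Big(\frac L{\log^2L}\Big)=L+(1+o(1))\frac L{\log_2L}.\qedhere$$
\end{proof}

\subsection{Two lower bounds}

Let $K$ be a core with $N(K)>0$. Choose one locus from each splitting pair, and let $T$ be the set of chosen loci. A nontrivial strong component that is not in a splitting pair is present in all viable genotypes or in none. So by Lemma \ref{lem:basic}(ii), $N(K)$ is the number of extendable assignments on $T$.

Say that two loci of $T$ are {\em linked} if $x\lt y$ for an allele $x$ at one and an allele $y$ at the other. Let $T_1,T_2,\dots$ be the components of the graph of links, and let $k_i\geq2$ be the number of extendable assignments on $T_i$.

\begin{lem}\label{lem:link}
We have
$$N(K)=\prod_ik_i,\qquad k_i\leq2^{|T_i|-1}+1,\qquad\sum_i(|T_i|-1)\leq\ex K.$$
\end{lem}

\begin{proof}
The product formula follows from Lemma \ref{lem:basic}(i).

Each link forbids at least one pair of alleles. So for the second claim it suffices to show that a tree on $t$ loci, with one pair forbidden on each edge, allows at most $2^{t-1}+1$ assignments. (For independent sets this is in \cite{PT}.) The case $t=1$ is clear. For $t>1$, remove a leaf. By induction the rest allows at most $2^{t-2}+1$ assignments. One of these has two extensions only if it has a specified allele at the neighbor of the leaf, and at most $2^{t-2}$ do. The total is at most $2^{t-1}+1$.

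The loci of a splitting pair $(C,\overline C)$ span a connected subgraph of $G_K$. It contains a cycle, because the arcs inside $C$ number at least $|C|$ and come from distinct incompatibilities. Different pairs use disjoint loci. A component of $G_K$ of excess $e$ has cyclomatic number $e+1$, so it holds at most $e+1$ loci of $T$. Each $T_i$ lies in one component of $G_K$, and the last claim follows by summing over components.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arith}(i)]
Since $ab-1\geq(a-1)(b-1)$ for positive integers, Lemma \ref{lem:link} gives
$$\ex K\geq\sum_i\log_2(k_i-1)\geq\sum_i\psi(k_i)=\psi(N(K)).$$
As $\psi(2^jm)=\psi(m)$, we get $\rb(m)\geq\psi(m)$. Also $\log_2(q-1)\geq\log_3q$ for $q\geq3$. If $\psi(m)$ is an integer, then $q-1$ is a power of two for every prime $q$ dividing $m$, so each $q$ is a Fermat prime. Conversely, in that case (\ref{star}) gives $r(m)\leq\psi(m)$.
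\end{proof}

For the second bound we show that if the excess is close to $\log_2m$, then $m$ has a short description.

\begin{proof}[Proof of Theorem \ref{thm:arith}(iii)]
Assume $\eta<1$, and consider odd $m$ with $2^{L-1}\leq m<2^L$. The average number of prime factors, with multiplicity, of an integer below $2^L$ is $O(\log L)$. So all but $o(2^L)$ of these $m$ have at most $\sqrt L$ prime factors. We show that at most $2^{(1-\eta+o(1))L}$ of those satisfy
$$\rb(m)\leq L+(1-\eta)L/\log_2L.$$
Put $s=\lceil(1-\eta)L/\log_2L+\sqrt L\,\rceil+1$. For such an $m$, fix a core $K$ of excess $r=\rb(m)$ such that $N(K)$ has odd part $m$.

\smallskip
{\em Contracting the splitting pairs.} Let $T'$ be the union of those $T_i$ for which $k_i$ is not a power of two. There are $g\leq\sqrt L$ of them. The number $k$ of extendable assignments on $T'$ has odd part $m$, so it is enough to describe $k$. Let $t=|T'|$. From $2^t\geq k\geq m$ and Lemma \ref{lem:link},
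$$L-1\leq t\leq r+g\leq L+s-1.$$
Delete the components of $G_K$ that miss $T'$. At most $g$ remain, so the cyclomatic number is now at most $r+g$. Next contract each splitting pair $(C,\overline C)$ represented in $T'$ to a single locus with alleles $C$ and $\overline C$, discarding the incompatibilities inside it and merging repeated ones. This preserves the relation $\lt$ among the alleles on $T'$. Each contraction lowers the cyclomatic number by at least one. The resulting formula $H$ has
$$\beta(H)\leq r+g-t\leq s.$$

{\em Covering the links.} Take a maximal matching, with $\nu$ edges, in the graph of links on $T'$. Then $2^{L-1}\leq k\leq2^t(3/4)^\nu$, so $\nu\leq3s$. The set $U$ of matched loci has at most $6s$ elements, and no two loci of $T'\setminus U$ are linked. Every $T_i\subseteq T'$ has at least two loci, so $U$ meets every component of $G_H$.

For $j\in T'\setminus U$, let $I(j)$ be the set of alleles on $U$ from which an allele at $j$ can be reached. By Lemma \ref{lem:basic}(i),
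\begin{equation}\label{sum}
k=\sum_\sigma2^{\,|\{j\in T'\setminus U\,:\,I(j)\cap\sigma=\emptyset\}|},
\end{equation}
where $\sigma$ runs over the extendable assignments on $U$. Indeed, given $\sigma$, the remaining loci can be assigned independently. Locus $j$ has two choices if $I(j)$ misses $\sigma$, and one choice otherwise.

\smallskip
{\em The skeleton.} In $G_H$, repeatedly delete leaves that are not in $U$. Then suppress the vertices of degree two that are not in $U$. This leaves a multigraph $S$ on a set $Z\supseteq U$, with cyclomatic number at most $s$. Hence $\sum_{z\in Z}(\deg_Sz-2)\leq2s$. Vertices outside $U$ contribute at least $1$ to the sum, and those in $U$ at least $-2$. It follows that $S$ has at most $20s$ vertices and $21s$ edges.

Divide $H$ into {\em pieces}, one for each vertex and each edge of $S$. The piece of a vertex consists of that vertex and the deleted trees attached to it. The piece of an edge consists of the corresponding path and the deleted trees attached to its interior. Pieces meet only in $Z$. Each piece has at most four alleles on $Z$, which we call its boundary alleles. Record the following data:
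\begin{itemize}
\item[(a)] the multigraph $S$, up to isomorphism, and the subset $U$;
\item[(b)] for each piece, which boundary alleles reach which others within that piece;
\item[(c)] the number of loci of $T'\setminus U$ of each type.
\end{itemize}
Here the {\em type} of $j$ consists of one chosen piece containing $j$, together with the set $Y$ of its boundary alleles that reach an allele at $j$ within that piece. There are $O(s)$ types.

Cutting a directed path at its visits to $Z$ shows that (a) and (b) determine $\lt$ on the alleles on $Z$. In particular they determine the extendable assignments on $U$. By considering the last visit to $Z$, we see that $I(j)$ is the set of alleles on $U$ that reach $Y$. So the data determine $k$ through (\ref{sum}).

\smallskip
{\em Counting.} The multigraph $S$ is given by a plane spanning forest, for which there are $2^{O(s)}$ choices, and a multiset of at most $s$ further edges. The number of choices for the latter is at most
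$$\binom{400s^2+s}{s}=2^{s\log_2s+O(s)}.$$
The set $U$ and the data in (b) have $2^{O(s)}$ choices. In (c) we list $O(s)$ nonnegative integers with sum at most $2L$. Since $L/s=O(\log L)$, there are $2^{O(s\log\log L)}$ such lists. The product of these counts is $2^{(1-\eta+o(1))L}$, as claimed.

The final assertion of (iii) follows from $r(2^jm)\geq\rb(m)$, since the multiples of $2^j$ have density $2^{-j}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:prob}}

Fix a kernel $\kappa$ with excess $r$ and $b\leq3r$ edges. To build a complex core with this kernel, replace each edge $e$ by a path of length $\ell_e\geq1$. With $|\ell|=\sum\ell_e$, the result has $v=|\ell|-r$ vertices. Assign distinct loci to them, and at each vertex match the two classes of half-edges with the two alleles.

Call $\ell$ {\em admissible} if this produces no loop and no repeated incompatibility. Admissibility depends only on the set of edges of length one, and it holds when that set is empty. Therefore
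$$\phi_\kappa(z)=\sum_{\ell\text{ admissible}}z^{|\ell|}$$
is $(1-z)^{-b}$ times a polynomial that equals $1$ at $z=1$. It follows that
$$A_\kappa(c)=\frac{(1-c)^{3r}\phi_\kappa(c)}{2^r\aut\kappa}$$
is a polynomial. It is positive on $(0,1)$, and also at $1$ if $\kappa$ is cubic.

The procedure produces each complex core with kernel $\kappa$ exactly $\aut\kappa$ times. So the expected number of such cores in $F$ is
\begin{equation}\label{mean}
\frac1{\aut\kappa}\sum_\ell2^v(n)_v\,p^{|\ell|}
=\frac{(2n)^{-r}}{\aut\kappa}\sum_\ell\frac{(n)_v}{n^v}\,c^{|\ell|}
=A_\kappa(c)\,\delta^r+O_r(\delta^{r+1}),
\end{equation}
where $(n)_v=n(n-1)\cdots(n-v+1)$. The last step uses $1-v^2/n\leq(n)_v/n^v\leq1$ and $\sum_\ell|\ell|^2c^{|\ell|}=O_r((1-c)^{-b-2})$.

\begin{lem}\label{lem:tail}
For each $r\geq0$, uniformly in $0<c<1$,
$$P(\ex K(F)>r)=O_r(\delta^{r+1}),\qquad\sum_BP\big(B\subseteq F,\ B(F)\neq B\big)=O_r(\delta^{r+1}),$$
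where $B$ runs over the complex cores of excess $r$ on the $n$ loci.
\end{lem}

\begin{proof}
Suppose $\ex K(F)>r$. Applying Lemma \ref{lem:grow} repeatedly, starting from the empty core, we meet a core of excess exactly $r+1$. Removing its cycle components gives a complex core $B'\subseteq F$ of that excess. There are finitely many kernels of excess $r+1$, so (\ref{mean}) gives the first bound.

If $B\subseteq F$ and $B(F)\neq B$, then $B\subsetneq B(F)$. Equal excesses would imply, by (\ref{deg}), that $B(F)\setminus B$ consists of cycle components. So $\ex B(F)>r$, and starting the previous argument from $B$ gives such a $B'$ containing $B$. A core inside $B'$ is a union of the paths that form the edges of its kernel. Each $B'$ therefore accounts for at most $2^{3r+3}$ cores $B$, and the second bound follows from (\ref{mean}).
\end{proof}

By (\ref{mean}) and Lemma \ref{lem:tail}, the kernel of $F$ is $\kappa$ with probability $A_\kappa(c)\delta^r+O_r(\delta^{r+1})$. On that event $M_n$ is the odd part of $N(\kappa)$. This proves the first formula in (ii), where $A_m$ is the sum of $A_\kappa$ over the kernels of excess $\rb(m)$ for which $N(\kappa)$ has odd part $m$. One of them is cubic by (\ref{cubic}), so $A_m(1)>0$.

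Suppose that a kernel of excess one gives an odd part greater than $1$. By Lemma \ref{lem:link} the core has two linked splitting pairs, and hence two directed cycles on disjoint sets of loci. So the kernel consists of two loops joined by an edge, and each loop uses both classes at its vertex. This is the kernel of (\ref{three}). It has $\aut\kappa=2$ and $\phi_\kappa(c)=c^5/(1-c)^3$, so $A_\kappa(c)=c^5/4$. This completes (ii).

For (i), fix $c$ and let $r=r(k)$. Write $F-B$ for the restriction of $F$ to the loci outside $B$. If $B(F)=B$, then $K(F)$ is the disjoint union of $B$ and $K(F-B)$. Also $F-B$ is independent of the event $B\subseteq F$. Lemma \ref{lem:tail} therefore gives
$$P(N_n=k)=\sum_Bp^{|B|}\,P\big(N(F-B)=k/N(B)\big)+O(n^{-r-1}),$$
summed over the complex cores $B$ of excess $r$ for which $k=2^jN(B)$ with $j\geq0$.

The number of cycles in $F$ converges in distribution to $\Psi$ \cite[Section 3.2]{Pit}; this count does not depend on the corollary discussed in the introduction. With high probability $\ex K(F)=0$. The expected number of cycles meeting $v$ given loci is at most $v\sum_jc^j/(2n)$. So for $B$ of bounded size, $K(F-B)=K(F)$ with high probability, and $N(F-B)$ converges in distribution to $2^\Psi$. Dominated convergence in the sum over $\ell$ in (\ref{mean}) now proves (i), with
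$$a_k(c)=(1-c)^{-3r}\sum_{j\geq0}e^{-\lambda}\frac{\lambda^j}{j!}\sum_{\substack{\ex\kappa=r\\2^jN(\kappa)=k}}A_\kappa(c).$$
This is positive by the definition of $r(k)$. \qed

\subsection{Proof of Theorem \ref{thm:window}}

Throughout this subsection $c=1+O(n^{-1/3})$. The error terms above are no longer small, so we condition on the size $V_n=v(K(F))$ of the core instead.

\begin{lem}\label{lem:size}
We have $EV_n=O(n^{1/3})$. There are constants $0<\xi_0<\xi_1$ such that $\liminf_nP(\xi_0\leq V_n/n^{1/3}\leq\xi_1)>0$.
\end{lem}

\begin{proof}
Let $h=\lfloor n^{1/3}\rfloor$, so that $c^j=\Theta(1)$ uniformly for $|j|\leq3h$. Let $u_j$ be the probability that a given allele $x$ starts a directed path of $j$ arcs on distinct loci. For each allele $y$, the event that such a path begins with $x\to y$ is increasing and has probability at most $pu_{j-1}$. By Harris's inequality \cite{Har}, for large $n$,
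$$u_j\leq1-(1-pu_{j-1})^{2n}\leq cu_{j-1}-\tfrac14u_{j-1}^2.$$
Thus $1/u_j\geq1/(cu_{j-1})+1/(4c^2)$, and $u_h=O(n^{-1/3})$.

Suppose that locus $i$ is in the core. Every allele of the core has an outgoing arc in the core. So we can grow directed paths from $0_i$ and $1_i$, one arc at a time in alternation, until both have $h$ arcs or an arc lands on a locus already visited. In the first case the two paths use disjoint sets of incompatibilities. This has probability at most $u_h^2$ by the van den Berg--Kesten inequality \cite{BK}.

In the second case, let the last arc be $x\to y$, added at step $j\leq2h$, and let $x'$ be the tip of the other path. Neither $x$ nor $x'$ occurs in the first $j-1$ incompatibilities, so all $j$ are distinct. Given $j$ and the position of $y$ among the alleles at visited loci, the expected number of such configurations is at most $c^{j-1}p$. Those with $y=\bar x'$ contribute $O(hp)=O(n^{-2/3})$.

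The other configurations have expected number $O(h^2p)=O(n^{-1/3})$, and in them $x'$ still occurs in no incompatibility used so far. Continue from $x'$. Using only new incompatibilities, we either take $h$ steps to new loci or return to a visited locus within $h$ steps. Given the configuration, this has probability at most $u_h+O(h^2p)=O(n^{-1/3})$. Altogether, $i$ is in the core with probability $O(n^{-2/3})$, which proves the first claim.

For the second, take $c'=1-\Lambda n^{-1/3}$, with the constant $\Lambda$ large enough that $c'\leq c$ and that Theorem \ref{thm:prob}(ii) gives $P(M_n>1)\geq\Lambda^{-3}/8$ at $c'$ for large $n$. On that event $F$ contains a complex core of excess one, by Lemma \ref{lem:grow}. By the middle expression in (\ref{mean}), the expected number of these with at most $\xi_0n^{1/3}$ loci is $O(\xi_0^3)+o(1)$. So for small $\xi_0$ we have $P(V_n\geq\xi_0n^{1/3})\geq\Lambda^{-3}/16$ at $c'$. The same holds at $c$, since the core increases with $F$. Markov's inequality supplies $\xi_1$.
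\end{proof}

\begin{lem}\label{lem:cond}
For each $\xi_1$, the conditional laws of $\ex K(F)$ given $V_n=v$, for $v\leq\xi_1n^{1/3}$, form a tight family. If $v/n^{1/3}\to\xi\in(0,\infty)$, then the conditional law of the kernel converges to the probability measure on cubic kernels proportional to
$$\frac{(\xi^3/2)^r}{\Gamma(3r+\frac12)\,\aut\kappa},\qquad r=\ex\kappa.$$
\end{lem}

\begin{proof}
Let $K$ be a core on a set $V$ of $v$ loci. Then $K(F)=K$ exactly when two independent events occur. First, the members of $F$ inside $V$ are those of $K$. Second, there is no nonempty set of the remaining members of $F$ in which every occurring locus outside $V$ occurs with both alleles. The probability of the second event depends on $K$ only through $v$. So, given $V_n=v$, the probability of $K$ is proportional to $\theta^{\ex K}$, where $\theta=p/(1-p)$.

We may assume $v\geq2$. Fix $V$, and give each core on $V$ the weight $\theta^{\ex K}/(2v-1)!!$. Ordering and orienting the incompatibilities of a core of excess $r$ produces $2^{v+r}(v+r)!$ words of length $2v+2r$ that use all $2v$ alleles. The total number of such words is
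$$(2v+2r)!\,[z^{2r}]\Big(\frac{e^z-1}z\Big)^{2v}\leq(2v+2r)!\,\frac{(2v)^{2r}}{(2r)!}.$$
Hence the cores of excess $r$ have total weight at most
\begin{equation}\label{dom}
\frac{\theta^r(2v+2r)^r(2v)^{2r}}{(2r)!}\leq\frac{\big(8\theta v^3(r+1)\big)^r}{(2r)!}.
\end{equation}
This is summable in $r$, uniformly for bounded $\theta v^3$.

There are $2^jj!/(2j)$ cycles on $j\geq2$ given loci, and $\exp(\sum_{j\geq2}z^j/(2j))=e^{-z/2}(1-z)^{-1/2}$. So if $\kappa$ has excess $r$ and $b$ edges, the number of cores on $V$ with kernel $\kappa$ is
$$\frac{2^vv!}{\aut\kappa}\,[z^{v+r}]\,\frac{\phi_\kappa(z)\,e^{-z/2}}{\sqrt{1-z}}\sim\frac{2^vv!}{\aut\kappa}\cdot\frac{e^{-1/2}\,v^{b-1/2}}{\Gamma(b+\frac12)}\qquad(v\to\infty),$$
by singularity analysis \cite[Chapter VI]{FS}. Since $(2v-1)!!\sim2^vv!/\sqrt{\pi v}$, their total weight is asymptotic to
$$\sqrt{\pi/e}\;\frac{\theta^rv^b}{\Gamma(b+\frac12)\,\aut\kappa}.$$
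The weight of the empty kernel is positive for every $v\geq2$ and tends to $e^{-1/2}$, so it is bounded below. With (\ref{dom}) this gives tightness. If $v/n^{1/3}\to\xi$, then $\theta^rv^b$ tends to $(\xi^3/2)^r$ when $b=3r$ and to zero otherwise. Dominated convergence, again by (\ref{dom}), completes the proof.
\end{proof}

Lemmas \ref{lem:size} and \ref{lem:cond} show that $\ex K(F)$ is tight. By Theorem \ref{thm:arith}(i) we have $M_n\leq3^{\ex K(F)}$, so $M_n$ is tight too. Given an odd $m$, (\ref{cubic}) provides a cubic kernel $\kappa$ such that $N(\kappa)$ has odd part $m$. By Lemma \ref{lem:cond} and compactness, its conditional probability is bounded away from zero for $\xi_0\leq V_n/n^{1/3}\leq\xi_1$ and large $n$. Lemma \ref{lem:size} then gives $\liminf P(M_n=m)>0$.

Finally, let $0<c\leq1+O(n^{-1/3})$. If $n(1-c)^3\to\infty$, then $P(M_n=1)\to1$ by Theorem \ref{thm:prob}(ii). Otherwise $c=1+O(n^{-1/3})$ along a subsequence, and there $P(M_n=3)$ stays away from zero. \qed

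\subsection{Discussion}

Formula (\ref{mean}) applies equally to kernels with no viable genotypes. Exactly one cubic kernel of excess one has $N(\kappa)=0$, and it has eight automorphisms. This recovers the estimate $P(N_n=0)\sim\delta/16$ for $c\to1$ and $\delta\to0$ \cite{Kim,Dov}. So on the approach to the threshold, the number of clusters is asymptotically four times as likely to be a positive multiple of three as to be zero.

Two questions are left open here. We have not proved that $M_n$ converges in distribution when $c=1+\mu n^{-1/3}$ with $\mu$ fixed. By Lemma \ref{lem:cond}, it would be enough to show that $V_n/n^{1/3}$ converges in distribution to a positive limit. We also do not know whether $r(2k)=r(k)$ for every $k$. A counterexample would make $2k$ clusters more likely than $k$ clusters by a factor of order at least $n$.

\end{document}
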